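# Determinantal knots for spline MM-estimators in semi-functional linear regression with an arbitrary injective covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slope of a semi-functional linear regression model is identifiable when the covariance operator of the curves is injective. We ask whether injectivity is also enough for unpenalized spline estimators, provided that the knots are well placed. Knots fixed in advance fail for some injective covariance, however their number is selected. We therefore draw the knots at random, with density proportional to the determinant of the sample covariance matrix of the spline scores, up to a factor that controls their number. We assume that the slope has as many square integrable derivatives as the spline order, that the errors are symmetric and unimodal, that the curves satisfy a moment equivalence condition, and that the nonparametric terms are smooth. The resulting MM-estimator is then uniformly consistent in probability, with no condition on the eigenvalues or eigenfunctions of the covariance beyond injectivity. If the errors have finite Fisher information, a single fit attains the minimax rate over a Sobolev ball at every point of the domain.

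**Keywords:** B-splines; Determinantal point processes; Functional data analysis; Knot selection; Robust estimation

**AMS Subject Classification:** 62G35; 62G20; 62R10

## 1 Introduction

In functional linear regression, a response depends on a random curve through its inner product with an unknown slope. Recovering the slope amounts to inverting a compact covariance operator, so some regularization is needed. One may add a roughness penalty, or restrict the slope to a finite-dimensional space. The second approach leads to an ordinary multiple regression, to which robust methods apply without change.

Boente, Salibián-Barrera and Vena (2020) follow this approach for the model $y=\langle X,\beta_0\rangle+\eta_0(z)+\sigma_0\epsilon$. They expand both unknown functions in B-splines and compute the MM-estimator of Yohai (1987). They state a uniform consistency theorem that has no condition on the degree of ill-posedness, and they propose injectivity of the conditional covariance as sufficient for its design assumptions. Their knots are quasi-uniform, and the data determine only how many there are. This raises a question that does not seem to have been studied: *is injectivity enough, if the knots are put in the right places?*

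Even without noise, the fit is a projection of $\beta_0$ in the norm induced by the covariance, and such projections may diverge in $L^2$ (Seidman, 1980; Spies and Temperini, 2006). The usual sufficient conditions for convergence require the operator to be compatible with the approximating spaces; see Natterer (1977) and the review in Kindermann (2016). In functional regression, Cardot and Johannes (2010) and Johannes and Schenk (2013) obtain optimal rates for projection estimators under a link condition of this kind. A related instability affects kernel quadrature. Karvonen, Kanagawa and Särkkä (2019) describe nodes that avoid it, but these require a totally positive kernel and depend on the measure being integrated, which here corresponds to the unknown slope. Penalized estimators, such as those of Crambes, Kneip and Sarda (2009), Cai and Yuan (2012) and Kalogridis and Van Aelst (2023), owe their stability to the penalty.

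We answer the question affirmatively under assumptions C1 to C4 below, for slopes with $\ell\ge2$ square integrable derivatives and splines of order $\ell$. The estimator of Boente *et al.* (2020) is kept as it is, except that the knots for the slope are drawn from a determinantal process built from the observed curves. No link condition, eigenvalue decay, sample splitting or moment of the errors is needed. For each injective covariance, the estimator is uniformly consistent. When the errors have finite Fisher information, it also attains the pointwise minimax rate that belongs to that covariance. We show as well that the positions of the knots have to depend on the covariance.

Our tools come from randomized quadrature. The main step, Proposition 3.1(a), combines the variance formula of Ermakov and Zolotukhin (1960) with Jacobi's representation of a least squares solution as an average of exact fits. The closest earlier work is that of Belhadji, Bardenet and Chainais (2020). For nodes drawn by volume sampling, they compute the mean interpolation error in the kernel norm and the mean of the associated quadrature rule. In our problem the kernel norm measures prediction error. To recover the slope itself we need a mean square bound for functionals that are unbounded in that norm.

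Section 2 defines the estimators, and Section 3 states the results and discusses the assumptions. Section 4 collects the limitations. The proofs are in the Appendix.

## 2 Model and estimators

We observe $n$ independent copies of $(y,X,z)$, where $X\in L^2(0,1)$, $z\in[0,1]$ and
$$y=\langle X,\beta_0\rangle+\eta_0(z)+\sigma_0\epsilon .$$
Write $\mu(z)=\mathbb E(X\mid z)$ and $\bar X=X-\mu(z)$. Let $\Gamma$ be the covariance operator of $\bar X$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$, and put $\langle u,v\rangle_\Gamma=\langle\Gamma u,v\rangle$. The $L^2$ norm is $\|\cdot\|$, and $W^k$ is the Sobolev space of functions with $k$ square integrable derivatives.

Fix an order $\ell\ge2$ and let $\tau_x(t)=(t-x)_+^{\ell-1}/(\ell-1)!$. For knots $T=\{t_1<\dots<t_m\}\subset(0,1)$, $m\ge0$, the spline space $\mathcal S(T)$ has dimension $p=\ell+m$ and basis
$$1,\ t,\ \dots,\ t^{\ell-1},\ \tau_{t_1},\ \dots,\ \tau_{t_m}.\tag{1}$$
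The function $\eta_0$ is approximated in a non-random spline space $\mathcal M_n$ of fixed order, with basis $B_1,\dots,B_{p_2}$.

### 2.1 MM-estimators for given knots

Let $\rho_j(u)=1-(1-u^2/c_j^2)_+^3$, $j=0,1$, be bisquare losses with $0<c_0\le c_1$. Put $\psi=\rho_1'$ and $b=\mathbb E\rho_0(\epsilon)$. For $(\beta,\eta)\in\mathcal S(T)\times\mathcal M_n$, let $r_i=y_i-\langle X_i,\beta\rangle-\eta(z_i)$, and let $s_n(\beta,\eta)$ solve
$$\frac1{n-p-p_2}\sum_{i=1}^n\rho_0(r_i/s_n)=b .$$
The S-scale is $\hat\sigma=\min s_n(\beta,\eta)$. The MM-estimator $(\hat\beta,\hat\eta)$ is a measurable global minimizer of $\sum_i\rho_1(r_i/\hat\sigma)$, and is set to zero if $p+p_2\ge n$. It depends only on the two spaces, so it may be computed with B-splines.

### 2.2 Selecting the knots

For a covariance operator $A$, let $G_A(T)$ be the Gram matrix of (1) for the form $\langle Au,v\rangle$. Given $\theta>0$, let $\pi_{A,\theta}$ be the law of the random finite set whose density is proportional to
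$$\theta^{-m}\det G_A(T),\qquad 0<t_1<\dots<t_m<1,\quad m\ge0 .\tag{2}$$
The total mass of (2) is finite by Hadamard's inequality. If it is zero, we take $T=\emptyset$.

Regress the curves $X_i$ on $B_1(z_i),\dots,B_{p_2}(z_i)$ by least squares. Let $\hat\Gamma$ be the second moment operator of the residual curves, with divisor $n$. **Our proposal is to draw one set $T$ from $\pi_{\hat\Gamma,\theta}$ and compute the MM-estimator with these knots.** The value $\theta=1/n$ can be used for every covariance.

The draw determines both the number and the positions of the knots, and it does not involve the responses. The law (2) is a determinantal process, so it can be simulated with the algorithm of Hough *et al.* (2006).

## 3 Consistency results

The letters $c$ and $C$ denote positive constants, which may change between occurrences. We use the following assumptions.

**C1.** The error $\epsilon$ is independent of $(X,z)$. Its density $g_0$ is even, non-increasing on $[0,\infty)$ and strictly decreasing near $0$.

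**C2.** $\mathbb E\|X\|^2<\infty$, $\Gamma$ is injective and, for every $u\in L^2$, almost surely,
$$\mathbb E(\langle\bar X,u\rangle^2\mid z)\ge c\|u\|_\Gamma^2,\qquad \mathbb E(\langle\bar X,u\rangle^8\mid z)\le C\|u\|_\Gamma^8 .$$

**C3.** $p_2=O(n^{1/4})$. There are $a_n=o(n^{-1/4})$ and $\mu_n(z)=\sum_jB_j(z)\mu_{n,j}$, with $\mu_{n,j}\in L^2$, such that $|\langle\mu(z)-\mu_n(z),u\rangle|\le a_n\|u\|_\Gamma$ for all $z$ and $u$.

**C4.** $\theta=\theta_n$ satisfies $\theta\ge c/n$ and $\theta=o(n^{-1/2})$.

For a fixed $L>0$, the parameter set is
$$\Theta_n=\Big\{(\beta_0,\eta_0):\ \beta_0\in W^\ell,\ \ \|\beta_0^{(\ell)}\|\le L,\ \ \min_{\eta\in\mathcal M_n}\|\eta-\eta_0\|_\infty\le a_n\Big\}.$$

Throughout, $\Lambda$ is a non-zero bounded linear functional on $W^{\ell-1}$. Examples are $\beta\mapsto\beta(t)$, and $\beta\mapsto\langle x,\beta\rangle$ for a fixed curve $x$. Let $P_T$ be the $\Gamma$-orthogonal projection onto $\mathcal S(T)$, and define
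$$N_T(\Lambda)=\sup\{(\Lambda s)^2:\ s\in\mathcal S(T),\ \|s\|_\Gamma\le1\},$$
$$R_\theta(\Lambda)=\sup\{(\Lambda u)^2:\ u\in W^\ell,\ \|u^{(\ell)}\|^2+\theta^{-1}\|u\|_\Gamma^2\le1\}.$$
The first quantity governs the variance of a fit with knots $T$. The second does not involve splines, and will turn out to describe the minimax rate.

Our first result concerns knots drawn with the true covariance.

**Proposition 3.1.** *Let $\Gamma$ be an injective covariance operator, $\theta>0$, $T\sim\pi_{\Gamma,\theta}$ and $\beta\in W^\ell$. Then:*

*(a) $\mathbb E\{\Lambda(P_T\beta-\beta)\}^2\le\|\beta^{(\ell)}\|^2R_\theta(\Lambda)$.*

*(b) $\mathbb E N_T(\Lambda)=R_\theta(\Lambda)/\theta$.*

*(c) $\mathbb E\|P_T\beta-\beta\|_\Gamma^2\le\theta\|\beta^{(\ell)}\|^2$.*

*(d) If $\Lambda_1,\Lambda_2,\dots$ are the coordinates in an orthonormal basis of $W^{\ell-1}$, then $\bar R_\theta=\sum_iR_\theta(\Lambda_i)\to0$ as $\theta\to0$.*

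Part (b) is a continuous version of the implicit regularization identities of Mutný, Dereziński and Krause (2020) and Fanuel, Schreurs and Suykens (2022). Part (c) is the analogue, for a random number of nodes, of the error formula of Belhadji *et al.* (2020).

The next result says that the proposed knots are asymptotically independent of the sample that produced them.

**Proposition 3.2.** *Assume C2 to C4. The joint law of the sample and $T\sim\pi_{\hat\Gamma,\theta}$ is within total variation distance $O(n^{-1/10})$ of the joint law of the sample and an independent $T\sim\pi_{\Gamma,\theta}$. The bound does not depend on $(\beta_0,\eta_0)$.*

In Theorems 3.1 and 3.2 the knots are those of Section 2.2, and probabilities include their draw.

**Theorem 3.1.** *Assume C1 to C4. Uniformly over $\Theta_n$,*
$$\|\hat\beta-\beta_0\|^2_{W^{\ell-1}}=O_{\mathbb P}(\bar R_\theta)=o_{\mathbb P}(1).$$
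*In particular, $\|\hat\beta-\beta_0\|_\infty\to0$ in probability. Suppose also that $\sup_z\|\mu(z)\|<\infty$, that $z$ has a density bounded away from zero, and that the knots of $\mathcal M_n$ are quasi-uniform. Then $\|\hat\eta-\eta_0\|_\infty\to0$ in probability.*

### 3.1 Rates of convergence

Let $\sigma_\psi^2=\sigma_0^2\,\mathbb E\psi^2(\epsilon)/\{\mathbb E\psi'(\epsilon)\}^2$.

**Theorem 3.2.** *Assume C1 to C4.*

*(a) For every $x>0$,*
$$\limsup_{n\to\infty}\ \sup_{\Theta_n}\ \sup_\Lambda\ \mathbb P\left\{\big(\Lambda\hat\beta-\Lambda\beta_0\big)^2>x\Big(L^2+\frac{\sigma_\psi^2}{n\theta}\Big)R_\theta(\Lambda)\right\}\le\frac1x .$$

*(b) Let $a\ge1$ satisfy $\gamma_j=O(j^{-a})$; the value $a=1$ always does. Uniformly over $\Theta_n$,*
$$\|\hat\beta-\beta_0\|_\Gamma^2=O_{\mathbb P}\big(\theta+n^{-1}\theta^{-1/(2\ell+a)}\big).$$

*(c) Suppose that $g_0$ has finite Fisher information $I$, and put $\kappa=\min(1,L,\sigma_0/\sqrt I)$. For every $n$, every $\Lambda$ and every possibly randomized estimator $\tilde\Lambda$,*
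$$\sup_{\Theta_n}\mathbb P\Big\{(\tilde\Lambda-\Lambda\beta_0)^2\ge\frac{\kappa^2}{4}R_{1/n}(\Lambda)\Big\}\ge\frac14 .$$

By (a) and (c), the fit with $\theta=1/n$ attains the minimax rate for each $\Lambda$ when $I<\infty$. It could not be improved in order even if $\Gamma$ were known.

**Remark 3.1.** For $\theta=\sigma_\psi^2/(nL^2)$, the factor multiplying $x$ in (a) is $2L^2R_\theta(\Lambda)$. This is twice the minimax risk of linear estimators in the corresponding Gaussian model, a risk attained there by smoothing splines (Speckman, 1979; Donoho, 1994). For $\theta=n^{-(2\ell+a)/(2\ell+a+1)}$, part (b) gives the prediction rate $n^{-(2\ell+a)/(2\ell+a+1)}$. Crambes *et al.* (2009) obtained this rate with a penalty.

**Remark 3.2.** Sum Proposition 3.1(a) over the $\Lambda_i$ and over an orthonormal basis of $W^{\ell+1}$. The map $\beta\mapsto\beta^{(\ell)}$ from $W^{\ell+1}$ to $L^2$ is Hilbert–Schmidt, so
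$$\mathbb E\sup_{\|\beta\|_{W^{\ell+1}}\le1}\|P_T\beta-\beta\|^2_{W^{\ell-1}}\le C\bar R_\theta .$$
Thus every injective $\Gamma$ admits a deterministic sequence of knot sets along which $P_T\beta\to\beta$ uniformly for all $\beta\in W^{\ell+1}$.

### 3.2 Knots fixed in advance

No prescribed arrangement of knots has the property in Theorem 3.1. This includes equispaced knots and Chebyshev knots. In the next statement, ties between minimizers are resolved in a regression and affine equivariant way.

**Theorem 3.3.** *For each $m\ge1$, let $T_m$ be any set of $m$ knots, and let $\hat\beta_m$ be the MM-estimator based on $T_m$. Let $\beta_0(t)=t^\ell$ and $A\ge1$. There is an injective covariance operator $\Gamma$ with the following property. If $X$ is centred Gaussian with covariance $\Gamma$ and is independent of $(z,\epsilon)$, then for every $n$,*
$$\mathbb P\big(\|\hat\beta_m-\beta_0\|\le A\ \text{ for some } 1\le m<n-\ell-p_2\big)\le 1/A .$$

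For $A>1$, therefore, no rule for selecting $m$ gives a consistent estimator, not even a rule that knows $\beta_0$.

### 3.3 Comments on the assumptions

Assumption C1 is the error condition of Boente *et al.* (2020) and allows arbitrarily heavy tails. Assumption C2 holds for every Gaussian $X$ that is independent of $z$ and has an injective covariance. The condition on $\mu$ in C3 is automatic when $X$ and $z$ are independent. In that case, if $\eta_0$ has a Lipschitz derivative, one may use cubic splines for $\eta_0$ with $p_2\asymp n^{1/5}$ equispaced knots and $a_n\asymp n^{-2/5}$.

Theorem 3.3 shows that the conclusion of Theorem 3.1 of Boente *et al.* (2020) does not follow from injectivity when the knots are prescribed. It does not formally contradict that theorem, whose condition C5 requires $\mathbb P(\langle X,\beta\rangle+\eta(z)=0)<c<1$ for all smooth $(\beta,\eta)\ne0$. That condition fails when $\beta=0$ and $\eta$ is supported on an interval of small probability.

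When $X$ is centred Gaussian and independent of $z$, the knots may also be drawn using the spatial sign covariance $n^{-1}\sum_iX_i\otimes X_i/\|X_i\|^2$, in which every curve has a bounded contribution. Its mean $\Gamma^*$ has the eigenfunctions of $\Gamma$ and eigenvalues $k_j\gamma_j$, where
$$k_j=\int_0^\infty(1+2s\gamma_j)^{-1}\,\mathbb Ee^{-s\|X\|^2}ds .$$
With $k=\mathbb E\|X\|^{-2}$ we have $0\le k-k_j\le2\gamma_j\mathbb E\|X\|^{-4}$. Hence $\det G_{\Gamma^*}(T)/\{k^p\det G_\Gamma(T)\}$ lies between $\prod_j(k_j/k)>0$ and $1$, and $\pi_{\Gamma^*,\theta}\le C\pi_{\Gamma,\theta/k}$. The Cauchy–Schwarz inequality gives $\mathbb E\langle X/\|X\|,u\rangle^4\le C\|u\|^4_{\Gamma^*}$, so the proof of Proposition 3.2 applies to $\Gamma^*$. Theorems 3.1 and 3.2 then remain valid, with $C/x$ in place of $1/x$.

## 4 Conclusion

Under C1 to C4, the placement of the knots supplies all the regularization that a spline MM-estimator needs, for any injective covariance. The number of knots alone cannot do so.

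The results have some limits. Convergence is in probability, and the spline order may not exceed the smoothness of the slope. Optimality is proved for linear functionals, including point values; we do not claim it for the $L^2$ or supremum norm. The covariance in Theorem 3.3 is built for the given knots. We have not studied finite-sample performance, or the effect on the knots of a positive fraction of contaminated curves.

## A Appendix

### A.1 Proof of Proposition 3.1

Let $v_x=\tau_x-P_\emptyset\tau_x$, which is continuous in $x$ as an element of $W^{\ell-1}$, and let $Vf=\int_0^1f(x)v_x\,dx$. By Taylor's formula, every $\beta\in W^\ell$ has the $\Gamma$-orthogonal decomposition
$$\beta=P_\emptyset\beta+Vf,\qquad f=\beta^{(\ell)}.\tag{A.1}$$

The kernel $K(x,x')=\langle v_x,v_{x'}\rangle_\Gamma$ is continuous. Its integral operator is injective, because $\langle Kf,f\rangle=\|Vf\|_\Gamma^2$ and $(Vf)^{(\ell)}=f$. By Mercer's theorem, $K(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and $(\phi_j)$ is an orthonormal basis of $L^2$. Put $q_j=\lambda_j/(\lambda_j+\theta)$. The matrix $K_T=(K(t_i,t_k))$ is positive definite, and $\det G_\Gamma(T)=\det G_\Gamma(\emptyset)\det K_T$.

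Let $\omega(x)=\Lambda v_x$, and write $f_j$ and $\omega_j$ for coefficients in the basis $(\phi_j)$. Orthogonality and the Cauchy–Schwarz inequality give
$$R_\theta(\Lambda)=\theta N_\emptyset(\Lambda)+\sum_j(1-q_j)\omega_j^2,\qquad N_T(\Lambda)=N_\emptyset(\Lambda)+\omega(T)^{\top}K_T^{-1}\omega(T),\tag{A.2}$$
where $\omega(T)=(\omega(t_k))_k$. We also use Andréief's identity, valid for square integrable functions:
$$\int_{t_1<\dots<t_m}\det[g_i(t_k)]\det[h_i(t_k)]\,dt=\det[\langle g_i,h_k\rangle].\tag{A.3}$$

For $U\subset\mathbb N$ with $|U|=|T|$, let $\Phi_{U,T}=(\phi_j(t_k))_{j\in U,\,k\le m}$. Empty determinants equal $1$.

**Lemma A.1.** *The set $T\sim\pi_{\Gamma,\theta}$ can be generated together with a finite set $U\subset\mathbb N$ so that the following hold.*

*(a) The events $\{j\in U\}$ are independent, with probabilities $q_j$. Given $U$, the set $T$ has $|U|$ points and density $(\det\Phi_{U,T})^2$.*

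*(b) $P_T\beta=P_\emptyset\beta+\sum_kw_kv_{t_k}$, where $w=\mathbb E(w^U\mid T)$ and $w^U=\Phi_{U,T}^{-1}(f_j)_{j\in U}$.*

*(c) If $\gamma_j=O(j^{-a})$ with $a\ge1$, and $\theta\le1$, then $\mathbb Ep^2\le C\theta^{-2/(2\ell+a)}$.*

**Proof.** Part (a) is the usual mixture representation (Hough *et al.*, 2006). Write $\lambda_U=\prod_{j\in U}\lambda_j$. The Cauchy–Binet formula gives
$$\det K_T=\sum_{|U|=m}\lambda_U(\det\Phi_{U,T})^2 .$$
Give $(U,T)$ the density proportional to $\theta^{-m}\lambda_U(\det\Phi_{U,T})^2$. By (A.3), the squared determinant integrates to $1$. Hence $\mathbb P(U)\propto\prod_{j\in U}(\lambda_j/\theta)$, which proves (a).

For (b), the vector $w$ minimizes $\sum_j\lambda_j\{f_j-\sum_kw_k\phi_j(t_k)\}^2$. Apply Cramer's rule to the normal equations, followed by the Cauchy–Binet formula. This gives
$$w_k\det K_T=\sum_{|U|=m}\lambda_U\det\Phi_{U,T}\,\det\Phi^{(k)}_{U,T},$$
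where $\Phi^{(k)}_{U,T}$ is obtained by replacing column $k$ with $(f_j)_{j\in U}$. The series converges absolutely by the Cauchy–Schwarz inequality. Terms with singular $\Phi_{U,T}$ vanish, and the others equal $\lambda_U(\det\Phi_{U,T})^2w_k^U$. This proves (b).

For (c), let $J$ denote $\ell$-fold integration, whose singular values are $O(j^{-\ell})$. Since $\|Vf\|_\Gamma\le\|\Gamma^{1/2}Jf\|$, the product inequality for singular values gives $\lambda_{2j-1}\le Cj^{-2\ell}\gamma_j$. Therefore
$$\sum_jq_j\le\sum_j\min(1,Cj^{-2\ell-a}/\theta)\le C\theta^{-1/(2\ell+a)}.$$
By (a), this sum bounds both the mean and the variance of $|T|$. ∎

**Proof of Proposition 3.1.** (a) By (A.1) and Lemma A.1(b),
$$\Lambda(P_T\beta-\beta)=\mathbb E(Z\mid T),\qquad Z=\sum_kw_k^U\omega(t_k)-\langle f,\omega\rangle .$$
By Jensen's inequality, it suffices to bound $\mathbb EZ^2$.

Fix $U$ and let $\omega^\perp=\omega-\sum_{j\in U}\omega_j\phi_j$. Put $D=\det\Phi_{U,T}$, and let $D_j$ be the same determinant with $\phi_j$ replaced by $\omega^\perp$. We have $\sum_kw^U_k\phi_j(t_k)=f_j$ for $j\in U$. Cramer's rule then gives, wherever $D\ne0$,
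$$ZD=\sum_{j\in U}f_jD_j-\langle f,\omega^\perp\rangle D .$$
By (A.3), the functions $D$ and $D_j$, $j\in U$, are mutually orthogonal, with $\int D^2=1$ and $\int D_j^2=\|\omega^\perp\|^2$. Hence
$$\mathbb E(Z^2\mid U)\le\|\omega^\perp\|^2\sum_{j\in U}f_j^2+\langle f,\omega^\perp\rangle^2\le\|f\|^2\|\omega^\perp\|^2 .$$
Finally, $\mathbb E\|\omega^\perp\|^2=\sum_j(1-q_j)\omega_j^2\le R_\theta(\Lambda)$.

(b) For any continuous $g$,
$$\det\{K_T+g(T)g(T)^\top\}=\{1+g(T)^\top K_T^{-1}g(T)\}\det K_T .$$
Multiply by $\theta^{-m}$, integrate over $T$ and sum over $m$. Fredholm's expansion gives
$$1+\mathbb E\,g(T)^\top K_T^{-1}g(T)=\frac{\det\{\mathrm{Id}+(K+g\otimes g)/\theta\}}{\det(\mathrm{Id}+K/\theta)}=1+\sum_j\frac{\langle g,\phi_j\rangle^2}{\lambda_j+\theta}.\tag{A.4}$$
Take $g=\omega$ and use (A.2).

(c) With $g=Kf$ we have $\|P_T\beta-\beta\|_\Gamma^2=\langle Kf,f\rangle-g(T)^\top K_T^{-1}g(T)$. By (A.4), its mean is $\theta\sum_jq_jf_j^2\le\theta\|f\|^2$.

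(d) By (A.2), $\bar R_\theta=C\theta+\sum_j(1-q_j)\|V\phi_j\|^2_{W^{\ell-1}}$. Moreover,
$$\sum_j\|V\phi_j\|^2_{W^{\ell-1}}=\int_0^1\|v_x\|^2_{W^{\ell-1}}dx<\infty .$$
Each $\lambda_j$ is positive, so $q_j\to1$ as $\theta\to0$. Dominated convergence completes the proof. ∎

### A.2 Proof of Proposition 3.2

Let $T\sim\pi_{\Gamma,\theta}$ be independent of the sample, and put $Q=\det G_{\hat\Gamma}(T)/\det G_\Gamma(T)$. Given the sample, $\pi_{\hat\Gamma,\theta}$ is proportional to $Q\,\pi_{\Gamma,\theta}$. Normalizing changes this measure in $L^1$ by at most the conditional mean of $|Q-1|$. The total variation distance in question is therefore at most $\mathbb E|Q-1|$. The same bound holds on samples for which $Q$ vanishes identically.

Condition on $T$, and take a $\Gamma$-orthonormal basis $s_1,\dots,s_p$ of $\mathcal S(T)$. Put $\tilde X=X-\mu_n(z)$ and $\mathbf x=(\langle\tilde X,s_k\rangle)_k$. Let $\mathbf X$ have rows $\mathbf x_i^\top$, and let $H$ be the hat matrix of the regression on the $B_j(z_i)$. Subtracting $\mu_n$ leaves the residual curves unchanged, so
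$$Q=\det\hat G,\qquad \hat G=n^{-1}\mathbf X^\top(\mathrm{Id}-H)\mathbf X .$$

By C3, $\mathbb E\mathbf x\mathbf x^\top-\mathrm{Id}$ is positive semidefinite with trace at most $a_n^2$. The Cauchy–Binet formula and Andréief's identity for the law of $\mathbf x$ give
$$\mathbb E(Q\mid T)\le\mathbb E\det(n^{-1}\mathbf X^\top\mathbf X)=\frac{p!}{n^p}\binom np\det\mathbb E\mathbf x\mathbf x^\top\le e^{a_n^2}.$$

Conditioning on the $z_i$ shows that each diagonal entry of the positive semidefinite matrix $n^{-1}\mathbf X^\top H\mathbf X$ has mean at most $a_n^2+Cp_2/n$. The coordinates of $\mathbf x$ have bounded fourth moments. Hence every entry of $\hat G-\mathrm{Id}$ has mean absolute value at most $Cn^{-1/2}$.

The eigenvalues $\delta_k$ of $\hat G-\mathrm{Id}$ are at least $-1$, so $Q=\prod_k(1+\delta_k)\ge1-\sum_k|\delta_k|$. The trace norm of a matrix is at most the sum of its absolute entries. It follows that $\mathbb E\{(1-Q)_+\mid T\}\le Cp^2n^{-1/2}$.

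Since $\gamma_j\le\operatorname{tr}\Gamma/j$, Lemma A.1(c) and C4 give $\mathbb Ep^2=O(n^{2/5})$. We conclude that
$$\mathbb E|Q-1|=\mathbb E(Q-1)+2\,\mathbb E(1-Q)_+=O(n^{-1/10}).\qquad∎$$

### A.3 Proofs of Theorems 3.1 and 3.2

By Proposition 3.2, we may take $T\sim\pi_{\Gamma,\theta}$ independent of the sample. We keep the notation of A.2. All stochastic orders below are uniform over $\Theta_n$. Lemma A.1(c), Proposition 3.1(c) and C4 give
$$p=O_{\mathbb P}(n^{1/5}),\qquad \|P_T\beta_0-\beta_0\|^2_\Gamma=o_{\mathbb P}(n^{-1/2}).\tag{A.5}$$
We write $\mathbf P_n$ for the empirical mean, and $\mathbf P$ for the mean over a new observation with $T$ and all estimators held fixed.

We use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). Let $\mathcal F$ be a pointwise measurable class bounded by $M$. Suppose its $L^2$ covering numbers at radius $\varepsilon M$ are at most $(A/\varepsilon)^k$, for all probability measures and $0<\varepsilon\le1$, where $A\ge e$ and $k\ge1$. If $\sup_{\mathcal F}\mathbf PF^2\le\delta^2\le M^2$, then
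$$\mathbb E\sup_{\mathcal F}|(\mathbf P_n-\mathbf P)F|\le C\Big\{\delta\sqrt{k\log(AM/\delta)/n}+Mk\log(AM/\delta)/n\Big\}.$$
Suppose that $A$ is fixed and $k=O(n^{1/4})$, and put $\zeta=n^{-0.37}$. Apply the bound to the subclasses with $\mathbf PF^2\le M^24^{-j}$, $0\le j\le\log_2n$, and use Markov's inequality. With probability tending to one,
$$|(\mathbf P_n-\mathbf P)F|\le\zeta(\mathbf PF^2)^{1/2}+M\zeta^2\quad\text{for all }F\in\mathcal F.\tag{A.6}$$

Given $T$, the standardized residuals lie in a linear space of dimension $p+p_2+1$, and $\rho_0$, $\rho_1$ and $\psi$ have bounded variation. The classes used below are sums and products of such compositions, fixed bounded functions and truncated linear functions of $\mathbf x$. They therefore satisfy the covering condition with $k\le C(p+p_2)$.

**Lemma A.2.** *Under C1 to C4, $\hat\beta=P_T\beta_0+\nu+r$, where $r\in\mathcal S(T)$, $\|r\|_\Gamma=o_{\mathbb P}(n^{-1/2})$ and*
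$$\nu=\frac{\sigma_0}{\mathbb E\psi'(\epsilon)}\sum_{k=1}^p\mathbf P_n\{\psi(\epsilon)\langle\tilde X,s_k\rangle\}\,s_k .$$

**Proof.** For a fit $(\beta,\eta)$ the residual is $\sigma_0\epsilon-h$, where $h=\xi+d(z)$ and
$$\xi=\langle\bar X,\beta-\beta_0\rangle,\qquad d=\langle\mu,\beta-\beta_0\rangle+\eta-\eta_0 .$$
Put $\mathcal D(h)=\mathbf P\min(h^2,1)$. Choose $\eta_n\in\mathcal M_n$ with $\|\eta_n-\eta_0\|_\infty\le a_n$. The function $h^*=\langle\tilde X,P_T\beta_0-\beta_0\rangle+\eta_n-\eta_0$ corresponds to a fit in $\mathcal S(T)\times\mathcal M_n$. By (A.5), $\mathcal D(h^*)=o_{\mathbb P}(n^{-1/2})$.

For $\rho=\rho_0$ or $\rho_1$, let
$$m_\sigma(u)=\mathbb E\rho\{(\sigma_0\epsilon-u)/\sigma\}-\mathbb E\rho(\sigma_0\epsilon/\sigma).$$
By C1, $m_\sigma$ is even and non-decreasing in $|u|$. Also $\sigma_0^2m''_{\sigma_0}(0)=-\int\rho'\,dg_0>0$. Hence, for $\sigma$ near $\sigma_0$,
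$$c\min(u^2,1)\le m_\sigma(u)\le C\min(u^2,1).\tag{A.7}$$

*Step 1: the scale.* By (A.6), uniformly over the fits and over $\sigma$,
$$\frac1{n-p-p_2}\sum_i\rho_0(r_i/\sigma)=\mathbb E\rho_0(\sigma_0\epsilon/\sigma)+\mathbf Pm_\sigma(h)+O_{\mathbb P}(\zeta).$$
The first term on the right equals $b$ at $\sigma_0$ and has a negative derivative there. The second is non-negative, and is $o_{\mathbb P}(\zeta)$ for $h=h^*$ and $\sigma$ near $\sigma_0$. Thus every fit has scale at least $\sigma_0-O_{\mathbb P}(\zeta)$, and one fit has scale at most $\sigma_0+O_{\mathbb P}(\zeta)$. Therefore $\hat\sigma-\sigma_0=O_{\mathbb P}(\zeta)$.

*Step 2: a preliminary rate.* Let $F_h=\rho_1\{(\sigma_0\epsilon-h)/\hat\sigma\}-\rho_1(\sigma_0\epsilon/\hat\sigma)$, so that $\mathbf PF_h^2\le C\mathcal D(h)$. Combine $\mathbf P_nF_{\hat h}\le\mathbf P_nF_{h^*}$ with (A.6) and (A.7). With probability tending to one,
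$$\mathcal D(\hat h)\le C\{\mathcal D(h^*)+\zeta\mathcal D(\hat h)^{1/2}+\zeta^2\}.$$
Hence $\mathcal D(\hat h)=o_{\mathbb P}(n^{-1/2})$.

By C2 and the Paley–Zygmund inequality, applied given $z$,
$$\mathcal D(h)\ge c\,\mathbf P\min\{\|\beta-\beta_0\|^2_\Gamma+d^2,1\}.$$
Consequently,
$$\|\hat\beta-\beta_0\|_\Gamma^2+\mathbf P\min(\hat d^2,1)+(\hat\sigma-\sigma_0)^2=o_{\mathbb P}(n^{-1/2}).\tag{A.8}$$

*Step 3: the score equations.* For $s\in\mathcal S(T)$ with $\|s\|_\Gamma=1$, put
$$F_s=\big[\psi\{(\sigma_0\epsilon-\hat h)/\hat\sigma\}-\psi(\epsilon)\big]\langle\tilde X,s\rangle .$$
The function $\langle\tilde X,s\rangle$ lies in the space of fitted functions. Differentiating the objective in this direction gives
$$\mathbf P_n\{\psi(\epsilon)\langle\tilde X,s\rangle\}+\mathbf P_nF_s=0.\tag{A.9}$$

The bracket in $F_s$ is bounded in absolute value by $C\{|\hat\xi|+\min(|\hat d|,1)+|\hat\sigma-\sigma_0|\}$. By C2, C3 and (A.8), $\sup_s\mathbf PF_s^2=o_{\mathbb P}(n^{-1/2})$.

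Take $M=n^{0.23}$. Since $\mathbf P|\mathbf x|^8\le Cp^4=O_{\mathbb P}(n^{0.8})$, we have $\max_i|\mathbf x_i|\le M$ with probability tending to one. For the same reason, $\mathbf P(|\mathbf x|1_{\{|\mathbf x|>M\}})=O_{\mathbb P}(n^{-0.81})$. Applying (A.6) to $F_s1_{\{|\mathbf x|\le M\}}$ yields
$$\sup_s|(\mathbf P_n-\mathbf P)F_s|=O_{\mathbb P}(n^{-0.62}+n^{-0.51}+n^{-0.81})=o_{\mathbb P}(n^{-1/2}).$$

It remains to compute $\mathbf PF_s$. Let $\chi(u)=\int\psi\{(\sigma_0t-u)/\hat\sigma\}g_0(t)\,dt$. This function is bounded, vanishes at $0$ and has a bounded Lipschitz derivative. Moreover, $\chi'(0)=-\mathbb E\psi'(\epsilon)/\sigma_0+O(|\hat\sigma-\sigma_0|)$, and $\mathbf PF_s=\mathbf P\{\chi(\hat h)\langle\tilde X,s\rangle\}$.

Replacing $\tilde X$ by $\bar X$ changes the last expression by at most $Ca_n\mathcal D(\hat h)^{1/2}=o_{\mathbb P}(n^{-1/2})$. Next,
$$\chi(\xi+d)=\chi(d)+\chi'(0)\xi+O\{\xi^2+|\xi|\min(|d|,1)\}.$$
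The term $\chi(d)$ contributes nothing, because $\mathbb E(\bar X\mid z)=0$. By C2 and (A.8), uniformly in $s$,
$$\mathbf PF_s=-\frac{\mathbb E\psi'(\epsilon)}{\sigma_0}\langle\hat\beta-\beta_0,s\rangle_\Gamma+o_{\mathbb P}(n^{-1/2}).$$
Since $\langle\beta_0,s\rangle_\Gamma=\langle P_T\beta_0,s\rangle_\Gamma$, the lemma follows from (A.9). ∎

**Proof of Theorem 3.1.** Given $T$, the variable $\Lambda\nu$ has mean zero and variance at most $(1+a_n^2)\sigma_\psi^2N_T(\Lambda)/n$. Parts (a) and (b) of Proposition 3.1 give
$$\mathbb E\{\Lambda(P_T\beta_0+\nu-\beta_0)\}^2\le\Big\{L^2+\frac{(1+a_n^2)\sigma_\psi^2}{n\theta}\Big\}R_\theta(\Lambda).\tag{A.10}$$
For the remainder, C4 gives
$$(\Lambda r)^2\le N_T(\Lambda)\|r\|_\Gamma^2,\qquad \mathbb EN_T(\Lambda)\le CnR_\theta(\Lambda).\tag{A.11}$$
Summing (A.10) and (A.11) over the $\Lambda_i$ gives $\|\hat\beta-\beta_0\|^2_{W^{\ell-1}}=O_{\mathbb P}(\bar R_\theta)$. The claims about $\hat\beta$ follow from Proposition 3.1(d) and the embedding of $W^1$ in $C[0,1]$.

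For $\hat\eta$, consider $d_n=\hat\eta-\eta_n+\langle\mu_n,\hat\beta-\beta_0\rangle\in\mathcal M_n$. We have $\|d_n-\hat d\|_\infty=O_{\mathbb P}(a_n)$, so (A.8) gives $\mathbf P\min(d_n^2,1)=o_{\mathbb P}(n^{-1/2})$. In absolute value, a polynomial of fixed degree exceeds half of its maximum over an interval on a fixed fraction of that interval. Hence
$$\mathbf P\min(d_n^2,1)\ge c\,p_2^{-1}\min(\|d_n\|_\infty^2,1),$$
and $\|\hat d\|_\infty=o_{\mathbb P}(1)$. Finally, $\|\hat\eta-\eta_0\|_\infty\le\|\hat d\|_\infty+\sup_z\|\mu(z)\|\,\|\hat\beta-\beta_0\|$. ∎

**Proof of Theorem 3.2.** (a) By (A.11), $(\Lambda r)^2/R_\theta(\Lambda)\to0$ in probability, with bounds that do not depend on $\Lambda$. Apply Markov's inequality to (A.10).

(b) We have $\mathbb E(\|\nu\|_\Gamma^2\mid T)\le Cp/n$. Combine this with Lemma A.2, Proposition 3.1(c) and Lemma A.1(c).

(c) We use the standard two-point argument. Let $u^*$ attain $R_{1/n}(\Lambda)$, and put $u=\kappa u^*$. By C3, both $(0,0)$ and $(u,-\langle\mu,u\rangle)$ belong to $\Theta_n$. Their regression functions differ by $\langle\bar X,u\rangle$.

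We have $\int\{g_0^{1/2}(t-v)-g_0^{1/2}(t)\}^2dt\le Iv^2/4$. The squared Hellinger distance between the two sample laws is therefore at most $nI\|u\|_\Gamma^2/(4\sigma_0^2)\le1/4$, and their total variation distance is at most $1/2$. Under one of them, $|\tilde\Lambda-\Lambda\beta_0|\ge|\Lambda u|/2$ with probability at least $1/4$. ∎

### A.4 Proof of Theorem 3.3

Let $\mathcal S_p=\mathcal S(T_{p-\ell})$ for $p>\ell$. For $p\le\ell$, let $\mathcal S_p$ be the polynomials of degree less than $p$. Then $\dim\mathcal S_p=p$ and $\beta_0\notin\mathcal S_p+\mathcal S_{p+1}$. The following lemma is in the spirit of Seidman (1980) and Spies and Temperini (2006). Here the spaces are prescribed and need not be nested.

**Lemma A.3.** *For any positive numbers $A_p$, there is an injective covariance operator $\Gamma$ such that, for every $p$, the $\Gamma$-projection of $\beta_0$ onto $\mathcal S_p$ is at $L^2$ distance greater than $A_p$ from $\beta_0$.*

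**Proof.** Orthogonality in this proof refers to $L^2$. Call $g_1,\dots,g_k\in L^2$ *admissible* if they are linearly independent as functionals on $\mathcal S_p$ for every $p\ge k$. Given admissible $g_1,\dots,g_{p-1}$, an admissible next term need only avoid countably many proper closed subspaces. By Baire's theorem, such terms are dense.

Let $E_p=\{g_1,\dots,g_{p-1}\}^\perp$. Take a unit vector $e_p$ spanning $\mathcal S_p\cap E_p$, and take $u_p\in(\beta_0+\mathcal S_p)\cap E_p$. For an admissible $g_p$, there is a unique $b_p\in\mathcal S_p$ with $\beta_0-b_p\perp g_1,\dots,g_p$, and
$$\beta_0-b_p=u_p-e_p\frac{\langle g_p,u_p\rangle}{\langle g_p,e_p\rangle}.$$
Thus $\|\beta_0-b_p\|>A_p$ whenever $g_p$ lies in the open set
$$O_p=\{g:\ |\langle g,u_p\rangle|>(A_p+\|u_p\|)\,|\langle g,e_p\rangle|\}.$$
The closure of $O_p$ contains $e_p^\perp$, because $u_p$ is not a multiple of $e_p$.

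We now choose admissible $g_p\in O_p$, two at a time, so that their span is dense. Let $(h_j)$ be dense in the unit sphere of $L^2$, and let $p=2j-1$. The plane $\mathcal S_{p+1}\cap E_p$ has an orthonormal basis $e,e'$ with $e\perp h_j$. Take $g\perp\mathcal S_p+\mathcal S_{p+1}$ with $\langle g,\beta_0\rangle$ so large that $g+e'\in O_p$.

If an admissible $g_p\in O_p$ is close enough to $g+e'$, then $e_{p+1}$ is close to $\pm e$, so $|\langle h_j,e_{p+1}\rangle|<1/j$. We can then choose an admissible $g_{p+1}\in O_{p+1}$ within distance $1/j$ of $h_j$. The resulting sequence has dense span.

Set $\Gamma=\sum_i\alpha_i\,g_i\otimes g_i$ with $\alpha_i>0$. The $p$-th partial sum is positive definite on $\mathcal S_p$, and the corresponding projection of $\beta_0$ is $b_p$. The projection depends continuously on the operator near this partial sum. Choose the $\alpha_i$ recursively, so small that the trace is finite and that, for each $p$, the remaining terms keep the distance above $A_p$. The operator $\Gamma$ is injective because the $g_i$ have dense span. ∎

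**Proof of Theorem 3.3.** Take $\Gamma$ from Lemma A.3 with $A_p=2^{p+1}A^2$. Fix $m\ge1$, so that $p=m+\ell\ge3$. Write $P_{T_m}\beta_0-\beta_0=\Delta e$, with $\|e\|=1$ and $\Delta>A_p$.

The scores $\mathbf x$ of $X$ in a $\Gamma$-orthonormal basis of $\mathcal S_p$ are standard Gaussian. They are independent of $(y-\langle X,P_{T_m}\beta_0\rangle,z)$. By equivariance, the coordinate vector of $\hat\beta_m-P_{T_m}\beta_0$ is spherically symmetric. Hence $\langle\hat\beta_m-\beta_0,e\rangle$ is distributed as $\Delta+SY$, where $Y$ is one coordinate of a uniform point on the unit sphere of $\mathbb R^p$, and $S\ge0$ is independent of $Y$.

Since $p\ge3$, the density of $Y$ is symmetric and unimodal, so its value at $x$ is at most $1/(2|x|)$. Put $\delta=A/\Delta\le1/2$. Conditioning on $S$ gives
$$\mathbb P(\|\hat\beta_m-\beta_0\|\le A)\le\mathbb P(|\Delta+SY|\le\delta\Delta)\le\frac12\log\frac{1+\delta}{1-\delta}\le2\delta\le\frac{2^{-p}}{A}.$$
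Summing over $m$ completes the proof. ∎
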